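\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\QED{~\rule[-1pt]{5pt}{5pt}\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Adaptive Neural Control with Desired Approximation:\\
Counterexamples and a Short Proof of a Corrected Tracking Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural network that is fed with the desired state has an approximation
domain known in advance. For a controller of this kind, Sun and Zou
(arXiv:2504.21521) state a theorem giving boundedness of the closed loop, an
explicit ultimate error bound and a mean-square error bound. We show that the
theorem is false as stated. For every choice of the gains, there are a
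second-order plant, a periodic reference and initial conditions for which the
tracking error diverges. The ultimate bound can fail even for a single
integrator. We then prove all three conclusions, with the stated constants, in
two corrected forms. The first keeps the controller and adds one explicit gain
inequality, which involves the initial conditions, the reference and bounds on
the nonlinearities over the approximation domain. The second makes one damping
coefficient depend on known signals, and holds for all gains and all initial
conditions. Both follow from the sign of one derivative at the endpoints of an
interval, with no Lyapunov function for the weights, and both cover integral
and incremental adaptation.
\end{abstract}

\begin{keyword}
Adaptive neural control, desired approximation, state-dependent gain,
invariance, nonlinear damping, counterexample.
\end{keyword}

\end{frontmatter}

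\section{Introduction}

Neural networks allow adaptive control to be applied to plants for which no
regression model is available \cite{Ge01}. Their approximation property holds
on a compact set, so the analysis must keep the network input in such a set.
An unknown state-dependent input gain is a second difficulty. In
\cite{Zhang00}, it was handled by a Lyapunov function defined through an
integral with respect to an error variable.

The first difficulty disappears when the compensation uses the reference
trajectory only. This idea was developed for adaptive robust control in
\cite{Yao09}, and for neural control in \cite{Chen08,Chen12}. Sun and Zou
\cite{SZ} call it desired approximation (DA). They combine it with a functional
in which the gain is integrated with respect to time, following \cite{Sun18}.
Their main result, \cite[Theorem~1]{SZ}, asserts boundedness, an ultimate bound
and a mean-square bound, with no restriction on the positive gains or on the
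initial conditions. Its counterpart for incremental adaptation is
\cite[Theorem~2]{SZ}.

Both statements turn out to be false, so neither has a proof at full strength.
This paper establishes that fact and gives a short proof of the same
conclusions after a correction. The tools for the positive part are classical.
Nonlinear damping, and the separation of the controller analysis from that of
the estimator, are taken from \cite{KK95,KKK95}. Letting the robust feedback
secure the error bound is the principle of adaptive robust control
\cite{Yao09}, and showing that the error cannot reach a prescribed boundary is
standard in funnel control \cite{Ilchmann02}. A recent damping design for
unknown input coefficients, with a different update law, is found in
\cite{KK25}. Our second counterexample is akin to the bursting phenomena of
\cite{Anderson85,Hsu87,Tsakalis97}. We know of no earlier correction of
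\cite{SZ}.

The contributions are the following.

1) Under the hypotheses of \cite{SZ}, all three conclusions for integral
adaptation can fail, whatever the gains are (Theorem~\ref{thm.div}). The
ultimate bound can also fail for the plant $\dot x=u$, under either adaptation
law (Theorem~\ref{thm.burst}).

2) For the unchanged controller, the three conclusions are proved under one
additional inequality (Theorem~\ref{thm.gain}). For a given plant and
reference, it can be met on any bounded set of initial conditions by tuning a
single gain.

3) With one coefficient of the controller modified, they are proved for all
gains and initial conditions, with no further assumption on the plant
(Theorem~\ref{thm.global}). Both corrections carry over to incremental
adaptation (Theorem~\ref{thm.inc}).

\section{Preliminaries: Integral Lyapunov Function Versus Invariant Interval}
\label{sec.pre}

Let $z$ be a scalar error with $z(0)=0$, and let $g(x)>0$ be the gain that
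multiplies $\dot z$. The analysis in \cite{SZ} uses the sum $L$ of
\[
V(t)=\int_0^t g(x(s))\,z(s)\dot z(s)\,ds
\]
and a quadratic form in the weight errors, and it derives
$\dot L\le\kappa(B^2-z^2)$ with constants $\kappa,B>0$. Two of its steps are
not valid.

\begin{enumerate}[i)]
\item The positivity of $V$ is obtained from a change of variables, which
requires $g(x(s))$ to be a function of $z^2(s)$. A general positive weight does
not suffice. With $z=\sin s$ and the weight $2-\cos s$, one has $V(\pi)=-2/3$.

\item The negativity of $\dot L$ for $|z|>B$ is taken to imply that $|z|\le B$
eventually. However, $L$ can grow through the weight errors while $|z|<B$, and
the stored amount can later drive $z$ out of the interval.
\end{enumerate}

We use a more elementary fact. If $|z|$ reaches a level $b>0$ for the first
time at $t_1$, then $z\dot z\ge0$ at $t_1$. To exclude this, it is enough to
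show that $g(x)z\dot z<0$ at $t_1$. Only the sign of the factor $g(x)$ matters
here, and it is neither integrated nor differentiated.

Two simple lemmas will be needed. The first concerns the smoothed robust term
\[
R(z,\varrho)=\frac{z\varrho^2}{\sqrt{z^2\varrho^2+\varepsilon^2}},
\qquad \varepsilon>0 .
\]
Its second inequality appears in \cite{SZ} with $\varepsilon$ in place of
$\varepsilon/2$.

\begin{lemma}\label{lem.R}
For $\varrho\ge0$, one has $|R|\le\varrho$ and $|z|\varrho-zR<\varepsilon/2$.
For $z\ge0$, $R$ is nondecreasing in $\varrho\ge0$.
\end{lemma}
{\bf Proof}
Put $q=|z|\varrho$ and $r=\sqrt{q^2+\varepsilon^2}$. Then $|R|=\varrho q/r$,
where $q/r$ is less than one and nondecreasing in $q$. Moreover,
$q-q^2/r=q\varepsilon^2/(r^2+qr)$ and $r^2+qr>2q\varepsilon$.
\QED

\begin{lemma}\label{lem.filter}
Let $\dot w=\gamma(v-\sigma w)$, where $\gamma,\sigma>0$ and $v$ is continuous
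with $|v|\le C$. Then
i) $|w(t)|\le e^{-\gamma\sigma t}|w(0)|+C/\sigma$; and
ii) if $v$ has period $P$ and mean $\bar v$, there is a $P$-periodic solution
with mean $\bar v/\sigma$, and it satisfies $|w-\bar v/\sigma|\le2\gamma CP$.
\end{lemma}
{\bf Proof}
Variation of constants gives i). For ii), take
$w(t)=\gamma\int_0^\infty e^{-\gamma\sigma s}v(t-s)\,ds$. It is periodic with
mean $\bar v/\sigma$, and $|w|\le C/\sigma$. Hence $|\dot w|\le2\gamma C$, and
$w$ takes its mean value in every period.
\QED

\section{DA-based Control with Integral Adaptation}
\label{sec.int}

The plant considered in \cite{SZ} is
\begin{equation}\label{sys}
\dot x_i=x_{i+1}\quad(1\le i<n),\qquad g(x)\dot x_n=f(x)+u,\qquad y=x_1 .
\end{equation}
The reference $y_d$ is of class $C^n$ and is bounded together with its first
$n$ derivatives. Thus $x_d=[y_d,\dots,y_d^{(n-1)}]^\top$ stays in a compact set
$\Omega_d$. Let $e=x-x_d$ and $e_f=[\Lambda^\top\ 1]e$, where
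$\Lambda=[\lambda_1,\dots,\lambda_{n-1}]^\top$ and
$s^{n-1}+\lambda_{n-1}s^{n-2}+\dots+\lambda_1$ is Hurwitz. The letter $h$ always
ranges over $\{f,g\}$.

\begin{assumption}\label{as1}
The functions $f$ and $g$ are of class $C^1$, and $g>0$.
\end{assumption}

\begin{assumption}\label{as2}
Continuous functions $l_h$ are known such that
$|h(\chi_1)-h(\chi_2)|\le l_h(\chi_1,\chi_2)$ and $l_h(\chi_1,\chi_1)=0$ for
all $\chi_1,\chi_2\in\mathbb R^n$.
\end{assumption}

\begin{assumption}\label{as3}
The desired filtered error is $e_f^*=e_f(0)\zeta(t)$, where $\zeta$ is $C^1$
and nonincreasing, $\zeta(0)=1$, and $\zeta=0$ on $[\Delta,\infty)$.
\end{assumption}

\begin{remark}
These are Assumptions 1--3 of \cite{SZ}, with the conventions adopted there in
Section~2 (continuity of $l_h$), Remark~1 (sign of $g$) and Remark~2 (form of
$e_f^*$). We write $z$, $\varepsilon$ and $B$ for the quantities $\tilde e_f$,
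$\varepsilon_\varrho$ and $B_{e_f}$ of that paper.
\end{remark}

\subsection{The controller and the claimed performance}

Put $z=e_f-e_f^*$ and $\nu=[0\ \Lambda^\top]e-y_d^{(n)}-\dot e_f^*$. Then
\begin{equation}\label{zdyn}
g(x)\dot z=f(x)+g(x)\nu+u,\qquad z(0)=0 .
\end{equation}
The networks have continuous basis vectors $S_h$ and ideal weights $W_h^*$,
with $|h-W_h^{*\top}S_h|\le\bar\epsilon_h$ on $\Omega_d$. Unless an argument is
shown, $S_h$ means $S_h(x_d)$. The control and adaptation laws are
\begin{gather}
u=-\kappa z-R(z,\varrho)-\hat W_f^\top S_f-\nu\hat W_g^\top S_g,\label{u}\\
\varrho=l_f(x,x_d)+l_g(x,x_d)|\nu|+\frac{|z|(1+\nu^2)}{4\eta},\label{rho}\\
\dot{\hat W}_f=\Gamma_f(zS_f-\sigma_f\hat W_f),\qquad
\dot{\hat W}_g=\Gamma_g(z\nu S_g-\sigma_g\hat W_g),\label{law}
\end{gather}
where $\kappa,\eta,\varepsilon,\sigma_h>0$ and the $\Gamma_h$ are positive
definite diagonal matrices. The closed loop has a continuous right-hand side,
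so solutions exist locally. By a solution we mean any maximal one. Define
\begin{gather}
\kappa B^2=\varepsilon+\sum_h\Big(\eta\bar\epsilon_h^2
+\frac{\sigma_h}{2}\|W_h^*\|^2\Big),\qquad B>0,\label{B}\\
\varpi_0=2e_f^2(0)\Delta+\kappa^{-1}\sum_h
\tilde W_h^\top(0)\Gamma_h^{-1}\tilde W_h(0),\qquad
\tilde W_h=\hat W_h-W_h^* .\nonumber
\end{gather}

The error $e$ is related to $e_f$ by the standard estimates
\begin{equation}\label{filt}
\|e(t)\|\le c_0\Big(\|e(0)\|+\max_{[0,t]}|e_f|\Big),\qquad
\int_0^te_1^2\,ds\le c_1\int_0^te_f^2\,ds+c_2 .
\end{equation}
They are trivial for $n=1$. For $n\ge2$, the vector
$\xi=[e_1,\dots,e_{n-1}]^\top$ obeys $\dot\xi=A\xi+[0,\dots,0,1]^\top e_f$ with
$A$ Hurwitz, say $\|\exp(At)\|\le k_0\exp(-\alpha t)$ with $\alpha>0$, and
$e_n=e_f-\Lambda^\top\xi$. Variation of constants and Young's convolution
inequality give \eqref{filt} with
$c_0=1+(1+\|\Lambda\|)k_0\max\{1,1/\alpha\}$, $c_1=2k_0^2/\alpha^2$ and
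$c_2=k_0^2\|e(0)\|^2/\alpha$.

According to \cite[Theorem~1]{SZ}, Assumptions \ref{as1}--\ref{as3} imply the
following for all initial conditions.
\begin{enumerate}
\item[(C1)] The solution exists on $[0,\infty)$, and $x$, $\hat W_f$,
$\hat W_g$ and $u$ are bounded.
\item[(C2)] There is a time $T$ such that $|e_f(t)|\le|e_f(0)|+B$ for $t\ge T$,
and $|e_f(t)|\le B$ for $t\ge\max\{T,\Delta\}$.
\item[(C3)] For $t>0$,
$\frac1t\int_0^te_1^2\,ds\le\frac1t(c_1\varpi_0+c_2)+2c_1B^2$.
\end{enumerate}

\subsection{Divergence under the original hypotheses}

The next theorem shows that a correction is necessary. It applies, for
instance, to every Gaussian network. Its proof is not used in
Section~\ref{sec.short}.

\begin{theorem}\label{thm.div}
Let $n=2$, and let $\lambda=\lambda_1$, $\kappa$, $\eta$, $\varepsilon$,
$\sigma_h$ and $\Gamma_h$ be any admissible gains. Let $\zeta$ in
Assumption~\ref{as3} be $C^2$, and let $S_f,S_g$ be $C^1$ on $\mathbb R^2$ with
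$S_f(0)\neq0$ and $S_g(0)\neq0$. Then there are $C^1$ functions $f$ and
$g\ge1$, a periodic reference, initial conditions and $\mu>0$ such that, with
$l_h(\chi_1,\chi_2)=|h(\chi_1)-h(\chi_2)|$, the solution of \eqref{sys},
\eqref{u}--\eqref{law} satisfies
\[
e_f(t)=\mu t+O(1),\qquad e_1(t)=\mu t/\lambda+O(1)\qquad(t\to\infty).
\]
Thus Assumptions \ref{as1}--\ref{as3} hold, while each of (C1)--(C3) fails for
all finite values of the constants.
\end{theorem}
{\bf Proof}
We prescribe a trajectory and then construct a plant that produces it. The
signal $\nu$ will have a large positive mean, which charges $\hat W_g$, and
recurrent negative values, at which $-\nu\hat W_g^\top S_g$ pushes the error
outwards.

\emph{Step 1: periodic signals.} Fix $\mu$ with
\begin{equation}\label{mu}
\frac{\mu\|S_g(0)\|^2}{8\sigma_g}>
1+\kappa+\frac1{2\eta}+\frac{\|S_f(0)\|^2}{\sigma_f},
\end{equation}
and put $c=4\mu+1$. The functions $\phi=\max\{\sin\omega t,0\}^2$ and
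$\psi=\max\{-\sin\omega t,0\}^2$ are $C^1$, have mean $1/4$, and satisfy
$\phi\psi=0$. Set
\[
p=c\phi-\psi,\qquad a=4c(4\psi-1).
\]
Their means are $\mu$ and $0$. The function $|p|=c\phi+\psi\le c$ is $C^1$, and
\begin{equation}\label{phases}
-1\le p\le-\tfrac18\quad\text{if }\psi\ge\tfrac18,\qquad\quad
a+|p|\le-1\quad\text{if }\psi\le\tfrac18 .
\end{equation}
Let $x_2$ be the periodic primitive of $a$ with mean $\mu/\lambda$. Since
$\lambda x_2-p$ has mean zero, Lemma~\ref{lem.filter}~ii) and one integration
give a periodic $y_d$ of mean zero with
\begin{equation}\label{yd}
\ddot y_d+\lambda\dot y_d=\lambda x_2-p .
\end{equation}
Let $w_f$ and $w_g$ be the periodic solutions of
\[
\dot w_f=\Gamma_f(S_f-\sigma_fw_f),\qquad
\dot w_g=\Gamma_g(pS_g-\sigma_gw_g).
\]
The bounds on $a$ and $p$ do not depend on $\omega$. Hence $x_2\to\mu/\lambda$
uniformly as $\omega\to\infty$, and Lemma~\ref{lem.filter}~ii) gives in turn
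the uniform limits
\[
x_d\to0,\qquad w_f\to S_f(0)/\sigma_f,\qquad w_g\to\mu S_g(0)/\sigma_g .
\]
By \eqref{mu} and \eqref{phases}, we can fix $\omega$ so large that $x_2>0$,
that $S_{f,i}(0)S_{f,i}(x_d)>0$ for every nonzero entry $S_{f,i}(0)$, and that
\begin{equation}\label{K}
K:=\kappa+\frac{1+p^2}{4\eta}+w_f^\top S_f+p\,w_g^\top S_g\le-1
\quad\text{whenever }\psi\ge\tfrac18 .
\end{equation}

\emph{Step 2: the trajectory.} Let $x_1$ be a primitive of $x_2$. By
\eqref{yd}, $\lambda e_2-\ddot y_d=p$ and $\dot e_f=p+a$. So $e_f-\mu t$ and
$e_1-\mu t/\lambda$ are periodic. Shift the time origin of all these signals to
a point where $e_f$ attains its minimum over $[0,\infty)$. Then choose the
additive constant in $x_1$ so large that $e_f(0)\ge0$ and
$x_1(0)>1+\max y_d$. It follows that
\[
z=e_f-e_f(0)\zeta\ge0,\qquad z=\mu t+O(1),\qquad \nu=p-e_f(0)\dot\zeta .
\]
In particular, $\nu$ is $C^1$ and equals $p$ for $t\ge\Delta$. Define
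$\hat W_h$ by \eqref{law}, with $\hat W_g(0)=0$ and
$\hat W_f(0)=-\beta S_f(0)$, where $\beta\ge0$ is chosen below. Each entry of
$\hat W_h-\mu t\,w_h$ solves the equation of Lemma~\ref{lem.filter} with a
bounded input. Hence $\hat W_h=\mu t\,w_h+O(1)$.

\emph{Step 3: values of the nonlinearities along the trajectory.} Put
\begin{gather*}
G=1+\max\{t-\Delta,0\}^2\max\{-a-|p|,0\}^2,\\
\varrho_0=(G-1)|\nu|+\frac{z(1+\nu^2)}{4\eta},\qquad
Y=Ga+\kappa z+\hat W_f^\top S_f+\nu\hat W_g^\top S_g .
\end{gather*}
These are $C^1$ functions of $t\ge0$, because $(G-1)|\nu|=(G-1)|p|$. By Step 2,
\[
Y+\varrho_0=(G-1)(a+|p|)+\mu tK+O(1).
\]
The first term on the right is never positive. By \eqref{phases}, it is at most
$-(t-\Delta)^2$ when $\psi\le1/8$ and $t\ge\Delta$. The second term is $O(t)$,
and by \eqref{K} it is at most $-\mu t$ when $\psi\ge1/8$. Therefore
$Y+\varrho_0\to-\infty$, in particular for $\beta=0$. The parameter $\beta$
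adds to $Y$ the term
\[
-\beta\sum_i\exp(-\sigma_f\Gamma_{f,ii}t)\,S_{f,i}(0)S_{f,i}(x_d),
\]
in which the sum is continuous and strictly positive. We can thus fix $\beta$
so that $Y+\varrho_0<0$ for all $t\ge0$. Now consider the equation
\begin{equation}\label{F}
F+R(z,F+\varrho_0)+Y=0 .
\end{equation}
By Lemma~\ref{lem.R}, its left side is negative at $F=0$ and has derivative at
least one with respect to $F\ge0$. It has a unique root $F(t)>0$, which is
$C^1$ by the implicit function theorem.

\emph{Step 4: the plant.} As $x_2$ is positive and periodic, $t\mapsto x_1(t)$
is a $C^1$ diffeomorphism of $[0,\infty)$ onto $[x_1(0),\infty)$. Let $f$ and
$g$ depend on the first state coordinate only, with
\[
f(x_1(t))=-F(t),\qquad g(x_1(t))=G(t).
\]
To the left of $x_1(0)$, extend $g$ by $1$, and extend $f$ as a $C^1$ function
that vanishes on $(-\infty,x_1(0)-1]$. Then $f(x_d)=0$ and $g(x_d)=1$. Along
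the trajectory, $l_f=F$, $l_g=G-1$ and $\varrho=F+\varrho_0$, so \eqref{F} is
exactly the equation $g(x)\dot x_2=f(x)+u$. The prescribed signals therefore
solve the closed loop. They are its only solution with these initial values,
since the right-hand side is locally Lipschitz in $(x,\hat W_f,\hat W_g)$.
\QED

\begin{remark}
Along this solution, the inequality $\dot L\le\kappa(B^2-z^2)$ of \cite{SZ}
forces $V(t)\to-\infty$. The gain $g$ is unbounded, as the assumptions permit.
Theorem~\ref{thm.burst} will show that (C2) can fail even when $g$ is constant.
\end{remark}

\subsection{Corrected theorems and their proof}
\label{sec.short}

Let $m_h=h(x_d)-\hat W_h^\top S_h$ be the current network errors. Substituting
\eqref{u} into \eqref{zdyn} gives
\[
g(x)\dot z=f(x)-f(x_d)+\nu\big(g(x)-g(x_d)\big)+m_f+\nu m_g-\kappa z-R .
\]
Multiply by $z$. By Assumption~\ref{as2} and \eqref{rho}, the two differences
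contribute at most $|z|\varrho-z^2(1+\nu^2)/(4\eta)$. Lemma~\ref{lem.R} then
yields
\begin{align}
g(x)z\dot z
&<\frac\varepsilon2-\kappa z^2+z(m_f+\nu m_g)-\frac{z^2+z^2\nu^2}{4\eta}
\nonumber\\
&\le\frac\varepsilon2-\kappa z^2+
\min\Big\{|z|\big(|m_f|+|\nu m_g|\big),\ \eta\big(m_f^2+m_g^2\big)\Big\},
\label{key}
\end{align}
where the last step either drops the negative fraction or completes two
squares. This calculation is pointwise in time, so it also holds when $\eta$ is
a positive variable.

For $b>0$, define $s_h=(\sum_i\max_{\Omega_d}S_{h,i}^2)^{1/2}$ and
\begin{align*}
N(b)&=c_0\|\Lambda\|\big(\|e(0)\|+|e_f(0)|+b\big)
+\sup|y_d^{(n)}|+\sup|\dot e_f^*|,\\
M_f(b)&=\max_{\Omega_d}|f|+s_f\|\hat W_f(0)\|+s_f^2\,b/\sigma_f,\\
M_g(b)&=\max_{\Omega_d}|g|+s_g\|\hat W_g(0)\|+s_g^2\,bN(b)/\sigma_g .
\end{align*}
These functions are nondecreasing in $b$ and do not involve $\kappa$, $\eta$,
$\varepsilon$ or $\Gamma_h$. The following lemma reduces everything to a bound
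on $z$.

\begin{lemma}\label{lem.red}
Let Assumptions \ref{as1}--\ref{as3} hold, and let the coefficient $\eta$ in
\eqref{rho} be either kept or replaced by a positive continuous function of
$(x_d,\hat W_f,\hat W_g)$.
i) If $|z|\le b$ on $[0,t]$, then $|\nu|\le N(b)$ and $|m_h|\le M_h(b)$ on
$[0,t]$.
ii) If $|z|\le B$ as long as the solution exists, then (C1)--(C3) hold with
$T=0$, even with $2e_f^2(0)\Delta$ in place of $\varpi_0$.
\end{lemma}
{\bf Proof}
i) Since $|e_f|\le|e_f(0)|+b$, \eqref{filt} bounds $e$ and gives
$|\nu|\le N(b)$. Lemma~\ref{lem.filter}~i), applied to each entry of
\eqref{law}, gives
\begin{equation}\label{Wb}
\|\hat W_f\|\le\|\hat W_f(0)\|+s_fb/\sigma_f,\qquad
\|\hat W_g\|\le\|\hat W_g(0)\|+s_gbN(b)/\sigma_g .
\end{equation}
Hence $|m_h|\le M_h(b)$.

ii) By the same estimates, $x$, $\nu$ and $\hat W_h$ are bounded. So the
solution is global, and $u$ is bounded by continuity. The identity
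$e_f=z+e_f(0)\zeta$ gives (C2), and also
$\int_0^te_f^2\,ds\le2B^2t+2e_f^2(0)\Delta$. Inserting this into \eqref{filt}
gives (C3).
\QED

The first correction leaves the controller as it is.

\begin{theorem}\label{thm.gain}
Consider \eqref{sys}, \eqref{u}--\eqref{law} under Assumptions
\ref{as1}--\ref{as3}. Put $b=\sqrt{\varepsilon/\kappa}$, evaluate $N$ and $M_h$
at $b$, and suppose that
\begin{equation}\label{cond}
\min\big\{b(M_f+NM_g),\ \eta(M_f^2+M_g^2)\big\}\le\varepsilon/2 .
\end{equation}
Then $|z(t)|<b\le B$ for all $t\ge0$, and (C1)--(C3) hold with $T=0$.
\end{theorem}
{\bf Proof}
Recall that $z(0)=0$. Suppose that $|z|$ first reaches $b$ at $t_1$, so that
$z\dot z\ge0$ there. By Lemma~\ref{lem.red}~i), \eqref{key} and \eqref{cond},
\[
g(x)z\dot z<\varepsilon/2-\kappa b^2+\varepsilon/2=0\quad\text{at }t_1,
\]
which contradicts $g>0$. Since $b\le B$ by \eqref{B},
Lemma~\ref{lem.red}~ii) applies.
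\QED

\begin{corollary}\label{cor}
Under Assumptions \ref{as1}--\ref{as3}, fix the plant, the reference, the
networks and a bounded set of initial states and weights. With the other design
parameters fixed arbitrarily, (C1)--(C3) hold on this set for all sufficiently
small $\eta$. They also hold for all sufficiently large $\kappa$.
\end{corollary}
{\bf Proof}
Replace $N$ and $M_h$ by their suprema over the set. Each of the inequalities
\[
\eta\le\frac{\varepsilon}{2\big(M_f^2(b)+M_g^2(b)\big)},\qquad
\kappa\ge\max\Big\{\varepsilon,\
\frac4\varepsilon\big(M_f(1)+N(1)M_g(1)\big)^2\Big\}
\]
implies \eqref{cond}. For the second, note that it gives $b\le1$.
\QED

The second correction needs no gain condition, and uses only signals that the
controller already has.

\begin{theorem}\label{thm.global}
Consider \eqref{sys}, \eqref{u}--\eqref{law} under Assumptions
\ref{as1}--\ref{as3}, with $\eta$ in \eqref{rho} replaced by $\hat\eta$, where
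\begin{equation}\label{eta}
\frac1{\hat\eta}=\frac1\eta+\sum_h\Big(\frac{2\|S_h\|^2}{\sigma_h}
+\frac{4(\hat W_h^\top S_h)^2}{\varepsilon}\Big).
\end{equation}
Keep $B$ as in \eqref{B}. Then, for all gains and all initial conditions,
$|z(t)|<B$ for $t\ge0$, and (C1)--(C3) hold with $T=0$.
\end{theorem}
{\bf Proof}
We have $|m_h|\le\bar\epsilon_h+\|W_h^*\|\|S_h\|+|\hat W_h^\top S_h|$. By the
Cauchy--Schwarz inequality,
\[
\hat\eta\,m_h^2\le\eta\bar\epsilon_h^2+\frac{\sigma_h}2\|W_h^*\|^2
+\frac\varepsilon4 .
\]
Summing over $h$ and using \eqref{key} with $\hat\eta$, we get
$g(x)z\dot z<\kappa(B^2-z^2)$. So $|z|$ cannot reach $B$ for a first time, and
Lemma~\ref{lem.red}~ii) applies.
\QED

\begin{remark}
In both theorems, $\int_{t-\tau}^te_f^2\,ds\le\tau B^2$ for $\tau>0$ and
$t\ge\Delta+\tau$, which contains the conclusion of \cite[Corollary~1]{SZ}. The
bounds come from the robust feedback, and the adaptation enters only through
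\eqref{Wb}. No claim is made that learning improves the tracking.
\end{remark}

\begin{remark}
By Theorem~\ref{thm.div}, no condition on the gains alone can replace
\eqref{cond}. The reference in that theorem depends on the gains. We do not
decide whether, for a fixed reference, the thresholds of Corollary~\ref{cor}
can be made independent of the initial conditions.
\end{remark}

\section{DA-based Control with Incremental Adaptation}

In \cite[Theorem~2]{SZ}, the laws \eqref{law} are replaced by
\begin{equation}\label{inc}
(I+\sigma_h\Gamma_h)\hat W_h(t)=\hat W_h(t-\tau)+\Gamma_hv_h(t),\qquad
v_f=zS_f,\quad v_g=z\nu S_g,
\end{equation}
for $t\ge0$, with $\tau>0$. The conclusions stated there are (C1)--(C3), with
the same $B$ and with a constant $\varpi_0\ge2e_f^2(0)\Delta$. We take the
initial weights to be uniformly continuous functions on $[-\tau,0)$, for
example zero. On successive intervals of length $\tau$, the closed loop is then
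an ordinary differential equation in $x$ with a continuous right-hand side. The
state is continuous and piecewise $C^1$, and the weights may jump at multiples
of $\tau$.

\begin{theorem}\label{thm.inc}
Theorems \ref{thm.gain} and \ref{thm.global}, each under its own hypotheses,
remain true for the laws \eqref{inc}, with $\varpi_0=2e_f^2(0)\Delta$ and with
$\|\hat W_h(0)\|$ in $M_h$ replaced by $\sup_{[-\tau,0)}\|\hat W_h\|$.
\end{theorem}
{\bf Proof}
Let $D_h=(I+\sigma_h\Gamma_h)^{-1}$ and $k=\lfloor t/\tau\rfloor$. Iterating
\eqref{inc} gives
\begin{equation}\label{iter}
\hat W_h(t)=D_h^{k+1}\hat W_h\big(t-(k+1)\tau\big)
+\sum_{j=0}^kD_h^{j+1}\Gamma_hv_h(t-j\tau).
\end{equation}
The matrices are diagonal with positive diagonal entries, $\|D_h\|<1$, and
$\sum_{j\ge0}D_h^{j+1}\Gamma_h=I/\sigma_h$. Thus \eqref{Wb} holds with the
stated replacement. This was the only use of \eqref{law} in
Section~\ref{sec.short}. The proofs there apply, with \eqref{key} evaluated at
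the left limits of the signals at the first hitting time.
\QED

Without a correction, the ultimate bound fails for both adaptation laws, even
when the networks can represent the plant exactly. This is the defect ii) of
Section~\ref{sec.pre}.

\begin{theorem}\label{thm.burst}
Consider $\dot x=u$, that is, $n=1$, $f=0$ and $g=1$. Take $l_h=0$, $S_h=1$,
$W_f^*=0$, $W_g^*=1$, $\bar\epsilon_h=10^{-2}$, and
\[
\kappa=\eta=\sigma_f=\Gamma_f=\Gamma_g=\tau=1,\qquad
\varepsilon=\sigma_g=10^{-3}.
\]
There is a smooth reference, with $y_d$ and $\dot y_d$ bounded, for which the
controller \eqref{u}--\eqref{rho} violates (C2) from every initial condition,
under either \eqref{law} or \eqref{inc}.
\end{theorem}
{\bf Proof}
Here $B^2=0.0017$, so $B<1/20$. On the intervals $J_k=[k^2,k^2+1]$, $k\ge1$,
let $y_d$ pass alternately from $0$ to $1$ and from $1$ to $0$, with
$|\dot y_d|\le2$. Let it be constant between them. For $t\ge\Delta$, we have
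$z=e_f=x-y_d$ and $\nu=-\dot y_d$.

Suppose that $|z|\le B$ for all large $t$. By Lemma~\ref{lem.filter}~i) or
\eqref{iter}, the weights are bounded and $|\hat W_f|\le B+o(1)$. Between the
intervals $J_k$, the input $z\nu$ vanishes and $\hat W_g$ decays exponentially.
The gaps grow without bound, so $\sup_{[k^2-1,k^2]}|\hat W_g|\to0$. On $J_k$,
which has length one, $|z\nu|\le2B$. Either law therefore gives
$|\hat W_g|\le2B+o(1)$ on $J_k$. Since $|R|\le\varrho\le5B/4$, for large $k$ we
obtain
\[
|u|\le B+\tfrac54B+B+4B+o(1)\le8B\quad\text{on }J_k .
\]
Across $J_k$, the state $x$ changes by at most $8B$, and $z$ by at most $2B$.
But $y_d=x-z$ changes by $1$. Hence $1\le10B<1/2$, a contradiction.
\QED

\begin{remark}
For the laws \eqref{inc} without a correction, only (C2) is refuted here. The
variant with estimated Lipschitz constants, \cite[Theorem~3]{SZ}, is not
treated.
\end{remark}

\section{Conclusion}

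The main tracking theorem of \cite{SZ} does not hold as stated. Its integral
functional can be negative, the closed loop can diverge, and the ultimate bound
can fail even for a constant input gain. All of its conclusions are recovered,
with the same constants and with $T=0$, either under the gain inequality
\eqref{cond} or with the damping coefficient \eqref{eta}. In both cases, one
pointwise inequality keeps the error inside an interval, and the state and the
weights are then bounded as outputs of stable filters. The same argument serves
for integral and incremental adaptation.

\end{document}
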